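\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Capa}{\mathrm{Cap}}
\newcommand{\rad}{\mathrm{rad}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\loc}{\mathrm{loc}}
\newcommand{\Phib}{\overline{\Phi}}

\title{Channel capacity governs the KL--Hellinger comparison\\
and entropic rates for Gaussian mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For Gaussian mixtures with mixing distributions in a ball of radius $M$ in $\RR^d$,
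\citet{JPW} proved that $\KL\lesssim(M^2\vee d)H^2$ and deduced entropic formulas for
minimax rates. \citet{LM} lowered the factor to $1+M^2$, which is optimal for the worst pair
in a ball. We find the optimal factor, up to universal constants, for every support set
$\Theta$ and every reference mixture $q$: it is
$1\vee\sup_{\theta\in\Theta}\KL(\calN(\theta,I_d)\|q)$. We then show that if the reference
density may be adjusted, which is all that the entropic formulas need, the factor drops to the
Shannon capacity of the Gaussian channel with inputs in $\Theta$. For a ball this replaces
$M^2$ by $d\log(1+M^2/d)$. Consequently, for every class of mixtures on $\Theta$, local and
global Hellinger entropy determine the (regularized) batch and the sequential risks to within
the capacity, and for no $\Theta$ can this factor be improved. The inequalities also cover
unbounded supports. For $K$-subgaussian mixing distributions with $K>1$, where the pairwise
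comparison is known to fail, the loss in the entropic formulas is of order $\log\log n$ rather
than $\log n$, and this too is sharp.
\end{abstract}

\section{Introduction}

Let $\varphi$ be the standard normal density on $\RR^d$ and
$\varphi_\theta=\varphi(\cdot-\theta)$. The \emph{Gaussian mixture} with \emph{mixing
distribution} $\pi$ is
$$f_\pi(x)=\int\varphi_\theta(x)\,\pi(d\theta).$$
This paper is about the relation, for such densities, between the Kullback--Leibler divergence
$\KL(p\|q)=\int p\log\frac pq$ and the squared Hellinger distance
$H^2(p,q)=\int(\sqrt p-\sqrt q)^2$.

The relation matters because the general theory of density estimation uses both. The estimators
of \citet{LeCam} and \citet{Birge} are controlled by Hellinger entropy, whereas Fano's inequality
and the mixture estimators of \citet{YB} require bounds on KL. One always has $H^2\le\KL$. The
general converses assume a bounded likelihood ratio, or else lose a factor $\log(1/H^2)$
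\citep{WS,HO}.

\citet{JPW} showed that Gaussian mixtures escape this loss. If $\pi$ and $\eta$ are supported on
the ball of radius $M\ge2$, then
\begin{equation}\label{eq:JPW}
\KL(f_\pi\|f_\eta)\le5154\,(M^2\vee d)\,H^2(f_\pi,f_\eta).
\end{equation}
From this they obtained an entropic characterization of minimax risks for subclasses of such
mixtures, with constants depending on $M$ and $d$. They also proved that a linear comparison holds
for $K$-subgaussian mixing distributions when $K<1$ and fails when $K>1$, where their bound keeps
the logarithm. Recently \citet{LM} removed the dimension from \eqref{eq:JPW}:
\begin{equation}\label{eq:LM}
\KL(f_\pi\|f_\eta)+\KL(f_\eta\|f_\pi)\le(2M^2+4)\,H^2(f_\pi,f_\eta).
\end{equation}
In related directions, \citet{DWYZ} treat mixtures with a bounded number of components,
\citet{JG} compare Hellinger distance with total variation, and \citet{CW} compute the local
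entropy for compactly supported mixing distributions. \citet{CLMQZ} pass from Hellinger to KL
guarantees for mixtures of a finite dictionary of arbitrary densities, by covering Hellinger balls
in KL.

The factor $M^2$ in \eqref{eq:LM} is attained by two antipodal point masses, so the comparison
might appear to be settled. We show that the radius of the support is nevertheless not the
quantity that governs it. First, fix any $\eta$ and any set $\Theta$ with at least two points. Then
\begin{equation}\label{eq:intro1}
\sup_{\pi:\ \pi(\Theta)=1}\frac{\KL(f_\pi\|f_\eta)}{H^2(f_\pi,f_\eta)}
\asymp1\vee\sup_{\theta\in\Theta}\KL(\varphi_\theta\|f_\eta),
\end{equation}
with universal constants. This contains \eqref{eq:JPW} and, up to a constant, \eqref{eq:LM}. It is
exponentially smaller when $\eta$ is spread out and $d$ is fixed.

Second, the entropic arguments never use a pairwise comparison in full. They use only that all
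members of a Hellinger ball are close in KL to \emph{some} density. We prove that for every $\eta$
and $h$,
\begin{equation}\label{eq:intro2}
\inf_{g}\ \sup_{\pi:\ \pi(\Theta)=1,\ H^2(f_\pi,f_\eta)\le h}\KL(f_\pi\|g)
\lesssim(1\vee\Capa(\Theta))\,h,
\qquad
\Capa(\Theta)\triangleq\inf_g\sup_{\theta\in\Theta}\KL(\varphi_\theta\|g),
\end{equation}
where $g$ ranges over probability densities. By the theorem of \citet{Kemperman},
$\Capa(\Theta)$ is the Shannon capacity of the Gaussian channel with inputs in $\Theta$; we use only
the definition above. The factor in \eqref{eq:intro2} has the right order for every $\Theta$. For a
ball it is at most $1\vee\frac d2\log(1+M^2/d)$. It is also the exact worst-case gap between
entropy and risk (Corollary~\ref{cor} and Theorem~\ref{thm:sharp}).

As in \citet{WS} and \citet{JPW}, the task is to control the region where the likelihood ratio is
large. The new step is to raise $q=f_\eta$ to $q\vee w\varphi_\theta$, with $w$ chosen so that the
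added mass is exactly $h$, and to average over a net of points $\theta$. Since $q/\varphi_\theta$ is
convex, its sublevel sets are convex, and the choice of $w$ bounds their Gaussian measure from below.
Isoperimetry \emph{inside each sublevel set} then controls the likelihood ratio, however far from
$\theta$ the components of $q$ may lie.

\paragraph{Notation}
We write $B_2(M)$ for the closed Euclidean ball of radius $M$ about the origin, $\gamma$ for the
standard Gaussian measure on $\RR^d$, $\Phi$ for the standard normal distribution function, and
$\Phib=1-\Phi$. Sets $\Theta$ are nonempty and Borel, and $\pi$ is \emph{on} $\Theta$ if
$\pi(\Theta)=1$. Following \citet{JPW}, $\pi$ is $K$-subgaussian if
$\pi(\|\theta\|>s)\le e^{-s^2/(2K^2)}$ for all $s\ge0$. For a function $p\ge 0$ and a set $A$, put
$p(A)=\int_Ap$. The constants in $\lesssim$ and $\asymp$ are always universal. For a probability
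density $g$ and $t\ge1$, set
$$D_g(\theta)=\KL(\varphi_\theta\|g),\qquad T_g(\pi,t)=\int_{\{D_g>t\}}D_g\,d\pi.$$
The function $D_g:\RR^d\to[0,\infty]$ is lower semicontinuous, hence Borel.

\paragraph{Organization}
Section~\ref{sec:main} states the results. Section~\ref{sec:ball} gives the main estimate in the case
of a single ball. Sections~\ref{sec:radius} and~\ref{sec:pair} prove the comparison theorems, and
Section~\ref{sec:cor} their statistical consequences. The matching examples are in
Appendix~\ref{app}.

\section{Main Results}\label{sec:main}

We begin with the pairwise comparison, which needs no assumption on either mixing distribution.

\begin{theorem}\label{thm:pair}
Let $\pi,\eta$ be probability measures on $\RR^d$. For every $t\ge1$,
\begin{equation}\label{eq:pair}
\KL(f_\pi\|f_\eta)\le1510\left(t\,H^2(f_\pi,f_\eta)+T_{f_\eta}(\pi,t)\right).
\end{equation}
In particular, if $\Theta$ has at least two points and
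$\Delta=1\vee\sup_{\theta\in\Theta}\KL(\varphi_\theta\|f_\eta)$, then
\begin{equation}\label{eq:pair2}
\frac\Delta2\le\sup_{\pi\text{ on }\Theta,\ \pi\ne\eta}
\frac{\KL(f_\pi\|f_\eta)}{H^2(f_\pi,f_\eta)}\le1510\,\Delta.
\end{equation}
\end{theorem}

\begin{remark}
If $\eta$ is on $\Theta=B_2(M)$, convexity of KL gives $\Delta\le1\vee2M^2$. So \eqref{eq:JPW} holds
with $3020M^2$ in place of $5154(M^2\vee d)$. For the worst $\eta$, \eqref{eq:LM} has the better
numerical constant, but for other $\eta$ the order changes. For example, let $d=1$, $M\ge1$, and let
$\eta$ be uniform on $[-M,M]$. Restricting $\eta$ to a unit interval containing $\theta$ shows that
$\Delta\le\log(2M)+\frac12$.
\end{remark}

The smallest value of $\sup_\Theta D_g$ over all densities $g$ is the capacity. The next theorem says
that this best case is available near \emph{every} mixture. Define the KL radius of a family $\calP$
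by $\rad(\calP)=\inf_g\sup_{p\in\calP}\KL(p\|g)$, with $\rad(\emptyset)=0$.

\begin{theorem}\label{thm:cap}
Let $\Theta\subset\RR^d$, let $\eta$ be any probability measure on $\RR^d$, and let $0<h\le2$. The
Hellinger ball $\mathcal B=\{f_\pi:\pi\text{ on }\Theta,\ H^2(f_\pi,f_\eta)\le h\}$ satisfies
$$\rad(\mathcal B)\le562\,(1\vee\Capa(\Theta))\,h.$$
If $\eta$ is on $\Theta$, then also
$\rad(\mathcal B)\ge\frac h2\left(\Capa(\Theta)-\log\frac{2e}h\right)$.
\end{theorem}

\begin{remark}
Thus $\rad(\mathcal B)\asymp h\,\Capa(\Theta)$ for every $\Theta$, every $\eta$ on $\Theta$ and every
$h\in[2e^{1-\Capa(\Theta)/2},2]$. The choice $g=\calN(0,(1+M^2/d)I_d)$ gives
$$\Capa(B_2(M))\le\frac d2\log\left(1+\frac{M^2}d\right);$$
see \eqref{eq:gauss}. This never exceeds $M^2/2$, and is logarithmic in $M$ for fixed $d$. Averaging
such densities over supports shows that the $k$-sparse vectors of $B_2(M)$ have capacity at most
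$k\log\frac{ed}k+\frac k2\log(1+\frac{M^2}k)$. Any union of $N$ balls of radius $r$ has capacity at
most $\log N+r^2/2$, whatever its diameter.
\end{remark}

The upper bound is a special case of the following result, which allows unbounded supports.

\begin{theorem}\label{thm:gen}
Let $q$ be a Gaussian mixture, $g$ a probability density, $t\ge1$ and $0<h\le2$. There is a
probability density $q^*$, depending only on $(q,g,t,h)$, such that every $\pi$ with
$H^2(f_\pi,q)\le h$ satisfies
$$\KL(f_\pi\|q^*)\le562\left(th+T_g(\pi,t)\right).$$
\end{theorem}

For subgaussian mixing distributions this gives an iterated logarithm for all $K$. The pairwise bound
of \citet{JPW} for general $K$ has the factor $\log(4/h)$.

\begin{theorem}\label{thm:sub}
For $K,n>0$ let
$\Lambda(n)=1\vee d\log\left(1+\frac{2K^2}d\log(1+2K^2n)\right)$. There is a density $g$ with
$T_g(\pi,\Lambda(n))\le1/n$ for all $K$-subgaussian $\pi$. Consequently, for every Gaussian mixture
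$q$ and $0<h\le2$,
$$\rad\{f_\pi:\pi\text{ is $K$-subgaussian},\ H^2(f_\pi,q)\le h\}\le1124\,\Lambda(1/h)\,h.$$
\end{theorem}

We turn to estimation. Let $\calP=\{f_\pi:\pi\in\Pi\}$ be any nonempty class of Gaussian mixtures. It
need not be convex or compact.

\begin{definition}[Effective Capacity]
Let $\kappa_n$ be the infimum of those $t\ge1$ for which some density $g$ satisfies
$\sup_{\pi\in\Pi}T_g(\pi,t)\le1/n$.
\end{definition}

\begin{definition}[Global and Local Entropy]
Let $\calN(\calP,\epsilon)$ be the least number of closed Hellinger balls $B_H(q,\epsilon)$, with
centers $q\in\calP$, that cover $\calP$. Let
$\calN_\loc(\calP,\epsilon)=\sup_{q\in\calP,\,\rho\ge\epsilon}\calN(B_H(q,\rho)\cap\calP,\rho/2)$, and
$$\calE_n=\inf_{\epsilon>0}\left\{1+n\epsilon^2+\log\calN(\calP,\epsilon)\right\},\qquad
\calE_n^\loc=\inf_{\epsilon>0}\left\{1+n\epsilon^2+\log\calN_\loc(\calP,\epsilon)\right\}.$$
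\end{definition}

\begin{definition}[Batch and Sequential Risks]
For $\ell\in\{H^2,\KL\}$, the batch risk and its rescaled, regularized version are
$$R_{\ell,n}=\inf_{\hat f}\sup_{p\in\calP}\EE_p\,\ell(p,\hat f),\qquad
S_{\ell,n}=1+\max_{1\le m\le n}mR_{\ell,m},$$
where $\hat f$ is a possibly improper estimator based on $n$ iid observations. The sequential risk is
$C_{\KL,n}=\rad\{p^{\otimes n}:p\in\calP\}$. By the chain rule it equals the minimax cumulative KL risk
over $n$ rounds.
\end{definition}

If $mR_{\ell,m}$ is nondecreasing up to a universal constant, then $S_{\ell,n}\asymp1+nR_{\ell,n}$. A
statement about arbitrary classes needs some such regularization: for a finite class
$nR_{H^2,n}\to0$, whereas $\calE_n^\loc$ is nondecreasing in $n$.

\begin{corollary}\label{cor}
For every class $\calP$ of Gaussian mixtures, in any dimension, and every $n\ge1$ with
$\kappa_n<\infty$,
\begin{align}
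S_{H^2,n}&\lesssim\calE_n^\loc\lesssim\kappa_n\,S_{H^2,n},\label{eq:c1}\\
S_{H^2,n}&\le S_{\KL,n}\lesssim\kappa_n\,S_{H^2,n},\label{eq:c2}\\
\calE_n&\lesssim1+C_{\KL,n}\lesssim\kappa_n\,\calE_n.\label{eq:c3}
\end{align}
Moreover $R_{\KL,2n}\lesssim\kappa_nR_{H^2,n}+1/n$. If all $\pi\in\Pi$ are on $\Theta$, then
$\kappa_n\le1\vee\Capa(\Theta)$. If all are $K$-subgaussian, then $\kappa_n\le\Lambda(n)$.
\end{corollary}

The left-hand inequalities are classical and hold for all classes of densities. On the right,
\eqref{eq:LM} would give the factor $1+M^2$ for $\Theta=B_2(M)$, and the general subgaussian bound of
\citet{JPW} would give a factor of order $\log n$. Corollary~\ref{cor} gives $1+d\log(1+M^2/d)$ and
$\Lambda(n)\sim d\log\log n$. Neither can be reduced.

\begin{theorem}\label{thm:sharp}
There are universal constants $c,C_0>0$ with the following property. Consider either
\begin{enumerate}
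\item[(a)] mixing distributions on a set $\Theta$ with $L=\Capa(\Theta)\in[C_0,\infty)$, and an integer
$n\in[L,e^{L/20}]$; or
\item[(b)] $K$-subgaussian mixing distributions with $K>1$, an integer $n\ge n_0(K,d)$, and
$L=d\log\log n$.
\end{enumerate}
Then there are finite classes $\calP,\calP'$ of such mixtures with
$$\calE_n^\loc(\calP')\ge cL\,S_{H^2,n}(\calP'),\qquad
S_{\KL,n}(\calP)\ge cL\,S_{H^2,n}(\calP),\qquad
C_{\KL,n}(\calP)\ge cL\,\calE_n(\calP).$$
\end{theorem}

Part (b) shows that for $K>1$ the entropic characterization with constants uniform over subclasses is
itself false, and not only the pairwise inequality used to prove it for $K<1$.

Two questions remain open.
\begin{enumerate}
\item \textbf{Leading constant.} We have not optimized numerical constants. Does
Theorem~\ref{thm:cap} hold with the factor $(1+o(1))\Capa(\Theta)$ as $\Capa(\Theta)\to\infty$?
\item \textbf{Other kernels.} Log-convexity of $q/\varphi_\theta$ has an analogue in every exponential
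family, but our isoperimetric step is Gaussian. For which families does capacity control the KL radius
of Hellinger balls?
\end{enumerate}

\section{Proof of Theorem \ref{thm:gen} for a single ball}\label{sec:ball}

We first treat mixing distributions on one ball of radius $r$, aiming at a factor $1+r^2$. The
reference mixture $q$ is arbitrary, and this is what will allow us to combine many balls.

We use two elementary tail bounds: for $z,b\ge0$,
\begin{equation}\label{eq:tails}
\Phib(z)\ge\tfrac13e^{-z^2},\qquad\Phib(z+b)\le\Phib(z)\,e^{-zb-b^2/2}.
\end{equation}
The first follows by inserting $(z+y)^2/2\le z^2+y^2$ in
$\Phib(z)=(2\pi)^{-1/2}\int_0^\infty e^{-(z+y)^2/2}dy$, and the second by shifting the variable of
integration. We also use the Gaussian isoperimetric inequality on convex sets \citep{BL,Caffarelli}.
If $G$ is closed and convex, $\gamma(G)>0$ and $\mu=\gamma(\cdot\mid G)$, then for every closed
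$E\subset\RR^d$, $z\in\RR$ and $b\ge0$,
\begin{equation}\label{eq:iso}
\mu(E)\ge\Phi(z)\quad\Longrightarrow\quad\mu(E+B_2(b))\ge\Phi(z+b).
\end{equation}
(By Caffarelli's theorem $\mu$ is a $1$-Lipschitz image of $\gamma$, so it inherits this inequality from
$\gamma$.)

The first lemma isolates the region where the likelihood ratio is large.

\begin{lemma}\label{lem:split}
Let $p,q$ be positive probability densities with $H^2(p,q)\le h$, and let $A=\{p>4q\}$. Then
$p(A)\le4h$, and every integrable $\tilde q\ge q$ satisfies
$$\int p\log\frac p{\tilde q}\le9h+\int_Ap\log\frac p{\tilde q}.$$
\end{lemma}
\begin{proof}
On $A$ we have $(\sqrt p-\sqrt q)^2\ge p/4$, which gives the first claim. For the second, add $q-p$,
whose integral is zero, to the integrand. On $A$ this term is negative. Off $A$,
$$p\log\frac p{\tilde q}-p+q\le p\left(\frac pq-1\right)-p+q=\frac{(p-q)^2}q
\le9(\sqrt p-\sqrt q)^2.\qedhere$$
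\end{proof}

Fix a Gaussian mixture $q$, a number $0<h\le2$ and a point $\theta_0$. The function
$w\mapsto\int(w\varphi_{\theta_0}-q)_+$ is continuous and convex, vanishes at $0$, and is at least
$w-1$. So it equals $h$ at exactly one $w\in(0,3]$. With this $w$, define the \emph{lift of $q$ at
$\theta_0$} by
\begin{equation}\label{eq:lift}
\bar q=q\vee w\varphi_{\theta_0},\qquad\text{so that}\qquad\int\bar q=1+h.
\end{equation}

\begin{lemma}\label{lem:key}
Let $\sigma$ be a nonzero finite measure on $\theta_0+B_2(r)$, $r>0$, and let
$p=\int\varphi_\theta\,\sigma(d\theta)$. Let $A\supset\{p>4q\}$ be a Borel set with $m=p(A)\le4h$. Then
$$\int_Ap\log_+\frac p{\bar q}\le(5+4r^2)\,m.$$
\end{lemma}
\begin{proof}
Translate so that $\theta_0=0$, and put $u=p/\varphi$, $v=q/\varphi$. Both are finite, positive
mixtures of the functions $x\mapsto e^{\langle x,\theta\rangle-\|\theta\|^2/2}$. Hence $\log v$ is
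convex. Also $\log u$ is $r$-Lipschitz, because its gradient is an average of points of $B_2(r)$.

Let $s_0=3e^{4r^2}w$. For $s\ge s_0$ define
$$G_s=\{v\le s\},\qquad a(s)=\gamma(G_s\cap\{u>4s\}).$$
The set $G_s$ is closed and convex. By the choice of $w$,
$$h=\int(w-v)_+\,d\gamma\le w\,\gamma(G_s).$$
The set $G_s\cap\{u>4s\}$ lies in $A$, so $4s\,a(s)\le m\le4h$. Combining these two bounds with
\eqref{eq:tails},
$$\frac{a(s)}{\gamma(G_s)}\le\frac ws\le\frac13e^{-4r^2}\le\Phib(2r).$$
If $a(s)>0$, the left side therefore equals $\Phib(z)$ for some $z\ge2r$. For $y\ge0$, the Lipschitz
bound gives $\{u\le4s\}+B_2(y/r)\subset\{u\le4se^y\}$. Applying \eqref{eq:iso} on $G_s$ and then
\eqref{eq:tails}, we get
$$\gamma(G_s\cap\{u>4se^y\})\le\gamma(G_s)\,\Phib(z+y/r)\le a(s)\,e^{-2y}.$$
The resulting inequality is trivial when $a(s)=0$. It follows that
$$\int_{G_s\cap\{u>4s\}}u\,d\gamma
=4s\,a(s)+\int_0^\infty4se^y\,\gamma(G_s\cap\{u>4se^y\})\,dy\le8s\,a(s).$$
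Now integrate against $ds/s$ over $[s_0,\infty)$. A point belongs to $G_s\cap\{u>4s\}$ exactly when
$v\le s<u/4$, so Tonelli's theorem yields
$$\int u\log_+\frac u{4(v\vee s_0)}\,d\gamma\le8\int_{s_0}^\infty a(s)\,ds
=8\int\left(\frac u4-(v\vee s_0)\right)_+d\gamma\le2m.$$
Finally $4(v\vee s_0)\le12e^{4r^2}(v\vee w)$, and hence
$$\int_Ap\log_+\frac p{\bar q}=\int_Au\log_+\frac u{v\vee w}\,d\gamma\le(\log12+4r^2)\,m+2m.\qedhere$$
\end{proof}

Lemmas~\ref{lem:split} and~\ref{lem:key} show that $q^*=\bar q/(1+h)$ satisfies
$\KL(f_\pi\|q^*)\le(30+16r^2)h$ for all $\pi$ on $\theta_0+B_2(r)$ with $H^2(f_\pi,q)\le h$.

\section{Proof of Theorems \ref{thm:cap}, \ref{thm:gen} and \ref{thm:sub}}\label{sec:radius}

We use Fano's inequality in the following form. If $\KL(p_j\|g)\le D$ for $j=1,\dots,N$, and some test
among $p_1,\dots,p_N$ has average error probability at most $1/2$, then
\begin{equation}\label{eq:fano}
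N\le4e^{2D}.
\end{equation}
The next lemma is a version of the known bound on metric entropy by redundancy \citep{HO}; see
\citet{Mourtada} for the Gaussian location model. We include a proof to fix the constants.

\begin{lemma}\label{lem:pack}
Let $D\ge1$, and let $p_1,\dots,p_N,g$ be probability densities on a common space. Suppose that
$\KL(p_j\|g)\le D$ for all $j$, and $\int\sqrt{p_jp_k}\le e^{-4D}$ for $j\ne k$. Then $N\le e^{4D}$.
\end{lemma}
\begin{proof}
If not, discard densities until $N=\lfloor e^{4D}\rfloor+1$. The maximum likelihood test has average
error at most $\frac1N\sum_{j<k}\int p_j\wedge p_k\le\frac{N-1}2e^{-4D}\le\frac12$. Then \eqref{eq:fano}
gives $N\le4e^{2D}<e^{4D}$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gen}]
If $D_g\equiv\infty$ there is nothing to prove. Otherwise split $\{D_g<\infty\}$ into the layers
$$\Theta_0=\{D_g\le t\},\qquad\Theta_k=\{2^{k-1}t<D_g\le2^kt\},\quad k\ge1.$$
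Recall that $\int\sqrt{\varphi_\theta\varphi_{\theta'}}=e^{-\|\theta-\theta'\|^2/8}$. By
Lemma~\ref{lem:pack} with $D=2^kt$, a $\sqrt{32D}$-separated subset of $\Theta_k$ has at most $e^{4D}$
points. Take a maximal one, and partition $\Theta_k$ into the corresponding nearest-point cells.

Doing this for every $k$ gives a countable Borel partition $(B_i)$ of $\{D_g<\infty\}$, with centers
$\theta_i$. Give a cell in $\Theta_k$ the label $D_i=2^kt$. Then
\begin{equation}\label{eq:cells}
D_g(\theta_i)\le D_i,\qquad B_i\subset\theta_i+B_2(\sqrt{32D_i}),\qquad
\sum_ie^{-5D_i}\le\sum_{k\ge0}e^{-2^kt}<1.
\end{equation}
Let $(\lambda_i)$ be the probability vector proportional to $(e^{-5D_i})$, so that
$\log(1/\lambda_i)\le5D_i$. Let $\bar q_i$ be the lift \eqref{eq:lift} of $q$ at $\theta_i$, and define
$$\tilde q=\sum_i\lambda_i\bar q_i\ge q,\qquad q^*=\frac{\tilde q}{1+h}.$$
Then $q^*$ is a probability density that depends only on $(q,g,t,h)$.

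Let $p=f_\pi$ satisfy $H^2(p,q)\le h$. We may assume $T=T_g(\pi,t)<\infty$, so that $\pi$ is carried by
the cells. Put
$$A=\{p>4q\},\qquad p_i=\int_{B_i}\varphi_\theta\,\pi(d\theta),\qquad m_i=p_i(A),$$
and omit cells with $\pi(B_i)=0$ from the sums below. We have $\sum_im_i\le4h$ by
Lemma~\ref{lem:split}, and $m_i\le\pi(B_i)$. On a cell outside $\Theta_0$ we have $D_i\le2D_g$.
Therefore
\begin{equation}\label{eq:W}
\sum_im_iD_i\le4th+2T.
\end{equation}
By the log-sum inequality, at every point
$$p\log\frac p{\tilde q}\le\sum_ip_i\log\frac{p_i}{\lambda_i\bar q_i}
\le\sum_ip_i\left(5D_i+\log_+\frac{p_i}{\bar q_i}\right).$$
Since $p_i\le p$, the set $A$ contains $\{p_i>4q\}$. So Lemma~\ref{lem:key} applies to each $p_i$ with
$r^2=32D_i$, and gives
\begin{equation}\label{eq:each}
\int_Ap_i\log_+\frac{p_i}{\bar q_i}\le(5+128D_i)\,m_i\le133\,m_iD_i.
\end{equation}
Together with Lemma~\ref{lem:split} and \eqref{eq:W}, this yields
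$$\KL(p\|q^*)=\log(1+h)+\int p\log\frac p{\tilde q}\le10h+138(4th+2T)\le562(th+T).\qedhere$$
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cap}]
For any $t>1\vee\Capa(\Theta)$ there is a density $g$ with $D_g\le t$ on $\Theta$. Then $T_g(\pi,t)=0$
for all $\pi$ on $\Theta$, and the upper bound follows from Theorem~\ref{thm:gen}.

For the lower bound let $\delta=h/2$, $\theta\in\Theta$ and $p=(1-\delta)f_\eta+\delta\varphi_\theta$.
Then $H^2(p,f_\eta)\le\int|p-f_\eta|\le h$, so $p\in\mathcal B$. Let $g$ be any density. Using
$p\ge(1-\delta)f_\eta$ and $p\ge\delta\varphi_\theta$ inside the logarithm,
$$\KL(p\|g)\ge(1-\delta)\big(\KL(f_\eta\|g)+\log(1-\delta)\big)+\delta\big(D_g(\theta)+\log\delta\big)
\ge\delta\left(D_g(\theta)-\log\frac e\delta\right).$$
Take the supremum over $\theta$ and then the infimum over $g$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sub}]
For $R>0$ and $g=\calN(0,(1+R^2/d)I_d)$, a direct computation gives
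\begin{equation}\label{eq:gauss}
D_g(\theta)=b+\frac{\|\theta\|^2-R^2}{2(1+R^2/d)},\qquad b=\frac d2\log\left(1+\frac{R^2}d\right).
\end{equation}
Choose $R^2=2K^2\log(1+2K^2n)$, so that $\Lambda(n)=1\vee2b$. Where $D_g>2b$ we have
$D_g\le2(D_g-b)\le(\|\theta\|^2-R^2)_+$. Hence, for $K$-subgaussian $\pi$,
$$T_g(\pi,\Lambda(n))\le\int_{R^2}^\infty e^{-s/(2K^2)}\,ds=\frac{2K^2}{1+2K^2n}\le\frac1n.$$
The bound on the radius is Theorem~\ref{thm:gen} with $n=1/h$ and $t=\Lambda(1/h)$.
\end{proof}

\section{Proof of Theorem \ref{thm:pair}}\label{sec:pair}

It remains to bound the cost of undoing a lift. We use the inequality of \citet{Ehrhard} in the
following form: if $V:\RR^d\to\RR$ is convex, then $\tau\mapsto\Phi^{-1}(\gamma(V\le\tau))$ is concave on
any interval where it is finite. Its use for lower tails of convex functions is taken from \citet{PV};
see also \citet{GMRS} for log-convex densities.

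\begin{lemma}\label{lem:undo}
In the setting of Lemma~\ref{lem:key}, suppose that $\KL(\varphi_{\theta_0}\|q)\le D$, where $D\ge1$.
Then
$$\int_Ap\log\frac{\bar q}q\le104Dm+\int_Ap\log_+\frac p{\bar q}+2he^{-98D}.$$
\end{lemma}
\begin{proof}
Keep the notation $u,v,w$, with $\theta_0=0$. Let $V=\log v$, $F(\tau)=\gamma(V\le\tau)$ and
$\psi=\Phi^{-1}\circ F$. The function $V$ is convex, $\int e^Vd\gamma=1$, and $\int V\,d\gamma\ge-D$. Thus
$\int V_+\,d\gamma\le1$ and $\int V_-\,d\gamma\le1+D\le2D$. Markov's inequality and \eqref{eq:tails} give
$$F(-4D)\le\tfrac12,\qquad1-F(3D)\le e^{-3D}\le\tfrac13e^{-D}\le\Phib(\sqrt D).$$
In other words, $\psi(-4D)\le0$ and $\psi(3D)\ge\sqrt D$.

Let $\tau_0=\log w-6D$. Since $w\le3$, we have $\tau_0\le-4D$. On $\{V\le\tau_0\}$ we have $w-v\ge w/2$, so
the definition of $w$ gives $wF(\tau_0)\le2h$. We claim that
\begin{equation}\label{eq:lower}
wF(\tau_0-y)\le2h\,e^{-y^2/(98D)},\qquad y>0.
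\end{equation}
We may assume $F(\tau_0-y)>0$. Then $V$ takes negative values, so it is not constant. Being convex, it is
unbounded above, and therefore $F<1$ everywhere. Hence $\psi$ is finite and concave on
$[\tau_0-y,\infty)$. Its average slope over $[\tau_0-y,\tau_0]$ is at least its average slope over
$[-4D,3D]$, which is at least $1/(7\sqrt D)$. As $\psi(\tau_0)\le0$, the second bound in \eqref{eq:tails}
gives
$$F(\tau_0-y)\le\Phib\left(-\psi(\tau_0)+\frac y{7\sqrt D}\right)\le F(\tau_0)\,e^{-y^2/(98D)},$$
which proves \eqref{eq:lower}.

Put $Y=(\log w-V-104D)_+=(\tau_0-98D-V)_+$. By \eqref{eq:lower}, $w\,\gamma(Y>y)\le2he^{-98D-2y}$ for
$y\ge0$. Consequently
\begin{equation}\label{eq:expY}
\int w(e^Y-1)\,d\gamma=\int_0^\infty e^y\,w\,\gamma(Y>y)\,dy\le2he^{-98D}.
\end{equation}
Next, at every point,
\begin{equation}\label{eq:young}
uY\le u\log_+\frac u{v\vee w}+w(e^Y-1).
\end{equation}
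This is trivial where $Y=0$. Where $Y>0$ we have $v\vee w=w$. If $u\le w$, then \eqref{eq:young} follows
from $Y\le e^Y-1$. If $u>w$, it follows from Young's inequality $uY\le u\log(u/w)-u+we^Y$.

Finally $\log(\bar q/q)=(\log w-V)_+\le104D+Y$. Multiply by $u$, integrate over $A$ against $\gamma$, and
apply \eqref{eq:young} and \eqref{eq:expY}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:pair}]
Let $p=f_\pi$, $q=f_\eta$, $h=H^2(p,q)$ and $T=T_q(\pi,t)$. We may assume $h>0$ and $T<\infty$. Use the
construction from the proof of Theorem~\ref{thm:gen} with $g=q$. Since $q=\sum_i\lambda_iq$, the log-sum
inequality gives
$$p\log\frac pq\le\sum_ip_i\left(5D_i+\log_+\frac{p_i}{\bar q_i}+\log\frac{\bar q_i}q\right).$$
By \eqref{eq:cells}, Lemma~\ref{lem:undo} applies to $p_i$ with $D=D_i$, and $2\sum_ie^{-98D_i}\le1$. With
Lemma~\ref{lem:split}, \eqref{eq:each} and \eqref{eq:W}, we obtain
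$$\KL(p\|q)\le9h+(5+2\cdot133+104)\sum_im_iD_i+h\le10h+375(4th+2T)\le1510(th+T).$$
This is \eqref{eq:pair}. Taking $t=\Delta$, when it is finite, gives the upper bound in \eqref{eq:pair2}.
For the lower bound, the ratio is always at least $1$, and for a point mass at $\theta$ it is at least
$D_q(\theta)/2$ because $H^2\le2$.
\end{proof}

\section{Proof of Corollary \ref{cor}}\label{sec:cor}

The two bounds on $\kappa_n$ follow from the definition of capacity and from Theorem~\ref{thm:sub}. Write
$\kappa=\kappa_n$. Apply Theorem~\ref{thm:gen} with $t=2\kappa$ and with $h\wedge2$ in place of $h$. For
each $q\in\calP$ and $h>0$ it provides a density $q^*_h$ such that
\begin{equation}\label{eq:star}
\KL(p\|q_h^*)\lesssim\kappa h+\frac1n\qquad\text{for all }p\in\calP\text{ with }H^2(p,q)\le h.
\end{equation}
This is the only property of Gaussian mixtures used below.

\paragraph{Proof of \eqref{eq:c1}.}
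The Le Cam--Birg\'e theorem \citep{LeCam,Birge,PW} states that $R_{H^2,m}\lesssim\epsilon^2$ whenever
$m\epsilon^2\ge1+\log\calN_\loc(\calP,\epsilon)$. As $\calN_\loc$ is nonincreasing in $\epsilon$, this gives
$mR_{H^2,m}\lesssim\calE_m^\loc\le\calE_n^\loc$ for $m\le n$, which is the left inequality.

For the right inequality let $S=S_{H^2,n}$ and $\epsilon^2=64S/n$. Fix $q\in\calP$ and $\rho\ge\epsilon$. If
$\rho^2>8$, one ball of radius $\rho/2$ covers $\calP$. Otherwise let $m=\lceil64S/\rho^2\rceil\le n$, and let
$p_1,\dots,p_N\in B_H(q,\rho)\cap\calP$ have pairwise distances greater than $\rho/2$.

Since $R_{H^2,m}<S/m\le\rho^2/64$, some estimator based on $m$ observations is within $\rho/4$ of the truth
with probability at least $3/4$. It yields a test among the $p_j^{\otimes m}$ with error at most $1/4$. By
\eqref{eq:fano} and \eqref{eq:star},
$$\log N\lesssim1+m\left(\kappa\rho^2+\frac1n\right)\le2+\kappa(64S+8)\lesssim\kappa S.$$
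A maximal separated set is a cover. Hence $\log\calN_\loc(\calP,\epsilon)\lesssim\kappa S$, and so
$\calE_n^\loc\lesssim\kappa S$.

\paragraph{Proof of \eqref{eq:c2}.}
The left inequality follows from $H^2\le\KL$. For the right one we localize with a Hellinger estimator and
then aggregate, a two-step scheme also used by \citet{CLMQZ}. Let $1\le m\le n$. Take a nearly minimax
Hellinger estimator based on $m$ observations, and project it approximately onto a countable dense subset of
$\calP$. By the triangle inequality, the result $\hat q\in\calP$ can be made to satisfy
$\sup_p\EE_pH^2(p,\hat q)\le5R_{H^2,m}+1/(\kappa m)$.

For $k\ge1$ let $g_k=\hat q^*_{k/(\kappa m)}$, and give it prior weight $2^{-k}$. With $m$ fresh observations,
let $\hat f$ be the progressive mixture of \citet{YB}, that is, the average of the Bayes predictive densities
after $0,1,\dots,m$ of them. By convexity and the chain rule, for every $k$,
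$$\EE_p\big[\KL(p\|\hat f)\mid\hat q\big]
\le\frac1{m+1}\KL\Big(p^{\otimes(m+1)}\Big\|\sum_j2^{-j}g_j^{\otimes(m+1)}\Big)
\le\KL(p\|g_k)+\frac km.$$
Choose $k=1+\lfloor\kappa mH^2(p,\hat q)\rfloor$. Then \eqref{eq:star} applies to $g_k$, and the right side is
$\lesssim k/m\le\kappa H^2(p,\hat q)+1/m$. Thus
$$R_{\KL,2m}\lesssim\kappa R_{H^2,m}+\frac1m,\qquad1\le m\le n.$$
The case $m=n$ is the unregularized bound in the corollary. Taking $m=\lfloor j/2\rfloor$ gives
$jR_{\KL,j}\lesssim\kappa S_{H^2,n}$ for $2\le j\le n$. Finally $R_{\KL,1}\lesssim\kappa$, by \eqref{eq:star}
with $h=2$.

\paragraph{Proof of \eqref{eq:c3}.}
Let $q_1,\dots,q_N$ be the centers of an $\epsilon$-cover of $\calP$, and let $g_j=(q_j)^*_{\epsilon^2}$. By
\eqref{eq:star}, the density $\frac1N\sum_jg_j^{\otimes n}$ shows that
$C_{\KL,n}\lesssim\log N+\kappa n\epsilon^2+1$. This gives the right inequality.

The left one is due to \citet{HO}, and follows from Lemma~\ref{lem:pack}. Let $D=1+C_{\KL,n}$, assumed finite,
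and $\epsilon^2=8D/n$. If $H(p,p')>\epsilon$, then
$\int\sqrt{p^{\otimes n}p'^{\otimes n}}\le e^{-n\epsilon^2/2}=e^{-4D}$. Hence
$\log\calN(\calP,\epsilon)\le4D$ and $\calE_n\le13D$. \qed

\appendix

\section{Proof of Theorem \ref{thm:sharp}}\label{app}

Both parts use one Gaussian with a rare second component at an unknown location.

\begin{lemma}\label{lem:ex}
Let $N$ exceed a sufficiently large universal constant, and let $n\ge\log N$. Suppose that
$\theta_0,\dots,\theta_N\in\RR^d$ and disjoint Borel sets $U_1,\dots,U_N$, with union $U$, satisfy
$$\varphi_{\theta_j}(U_j)\ge0.9\quad(1\le j\le N),\qquad\varphi_{\theta_0}(U)\le\frac1{20n}.$$
Let $\calP_\delta$ consist of the densities $p_j=(1-\delta)\varphi_{\theta_0}+\delta\varphi_{\theta_j}$,
$1\le j\le N$. Then the three inequalities of Theorem~\ref{thm:sharp} hold, with $\log N$ in place of $L$, for
$\calP=\calP_{1/(2n)}$ and $\calP'=\calP_{(\log N)/(2n)}$.
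\end{lemma}
\begin{proof}
Both values of $\delta$ lie in $[\frac1{2n},\frac12]$. For such $\delta$,
$$p_j(U_j)\ge0.9\delta,\qquad p_j(U\setminus U_j)\le0.2\delta,\qquad p_j(U)\le1.1\delta.$$
Data processing on $U_j$ and $U_k$, together with $H^2(p_j,p_k)\le\int|p_j-p_k|$, gives for $j\ne k$
\begin{equation}\label{eq:sep}
\frac\delta2<2\delta\big(\sqrt{0.9}-\sqrt{0.2}\big)^2\le H^2(p_j,p_k)\le2\delta.
\end{equation}

\emph{Hellinger risk.} Given $m$ observations, select an index $k$ for which $U_k$ contains the most of them.
Under $p_j$, an error implies $\sum_{l\le m}W(X_l)\ge0$, where
$W=\mathbf 1_{U\setminus U_j}-\mathbf 1_{U_j}$. Since $\EE\,2^{W(X_1)}\le1+0.2\delta-0.45\delta$, this has
probability at most $e^{-m\delta/4}$. So $mR_{H^2,m}\le2m\delta e^{-m\delta/4}\le3$ for all $m$. Hence
$S_{H^2,n}\le4$ for both classes.

\emph{Entropies.} By \eqref{eq:sep}, a ball of radius $\sqrt{2\delta}$ about $p_j$ contains the whole class,
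while a ball of half that radius contains only $p_j$. Thus $\calN(\calP_\delta,\sqrt{2\delta})=1$, and
$\calN_\loc(\calP_\delta,\epsilon)=N$ for $\epsilon^2\le2\delta$. It follows that $\calE_n(\calP)\le2$ and
$\calE_n^\loc(\calP')\ge\log N$.

\emph{KL risks.} Let $\delta=1/(2n)$. We claim that every density $g$ satisfies
\begin{equation}\label{eq:avg}
\frac1N\sum_j\KL(p_j\|g)\gtrsim\delta\log N.
\end{equation}
If a set has masses $a$ under $p_j$ and $b$ under $g$, then
$\KL(p_j\|g)\ge a\log\frac ab-a+b\ge(\sqrt a-\sqrt b)^2$. If $g(U)\ge\delta\sqrt N$, this gives
$\KL(p_j\|g)\ge\delta(N^{1/4}-\sqrt{1.1})^2$ for every $j$. Otherwise at least half of the indices have
$g(U_j)\le2\delta/\sqrt N$, and for these $\KL(p_j\|g)\ge0.9\delta(\log(0.45\sqrt N)-1)$. This proves
\eqref{eq:avg}.

For $0\le m\le n$ we have
$p_j^{\otimes m}\ge(1-\delta)^m\varphi_{\theta_0}^{\otimes m}\ge\frac12\varphi_{\theta_0}^{\otimes m}$. By
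\eqref{eq:avg}, any estimator based on $m$ observations therefore has KL risk $\gtrsim(\log N)/n$ on average
over $j$. Taking $m=n$ gives $S_{\KL,n}(\calP)\gtrsim\log N$. Summing over $m=0,\dots,n-1$ gives
$C_{\KL,n}(\calP)\gtrsim\log N$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
(a) By Lemma~\ref{lem:pack}, a set of finite capacity is bounded. Take a maximal $\sqrt L$-separated subset of
$\Theta$, of size $N'$. Using the uniform mixture over it as $g$ gives $L\le\log N'+L/2$, so $N'\ge e^{L/2}$.
Let $N=\lfloor e^{L/20}\rfloor$, keep $N+1$ of these points $\theta_0,\dots,\theta_N$, and let $U_0,\dots,U_N$
be their nearest-point cells in $\RR^d$. By a union bound, for $0\le j\le N$ and $C_0$ large,
$$\varphi_{\theta_j}(U_j^c)\le Ne^{-L/8}\le e^{-3L/40}\le\frac{e^{-L/40}}n\le\frac1{20n}.$$
Also $n\ge L\ge\log N\gtrsim L$. Lemma~\ref{lem:ex} applies.

(b) Fix $1<K_1<K_2<K$, and let $\ell=\log n$ and $\theta_0=0$. The shell
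$\{K_1\sqrt{2\ell}\le\|\theta\|\le K_2\sqrt{2\ell}\}$ contains a ball of radius $(K_2-K_1)\sqrt{\ell/2}$. By
comparing volumes, for large $n$ it contains $N=\lceil\ell^{d/5}\rceil$ points $\theta_1,\dots,\theta_N$ that
are $\ell^{1/4}$-separated. Let $U_j$ be the open ball of radius $\ell^{1/4}/2$ about $\theta_j$. As
$n\to\infty$, we have $\varphi_{\theta_j}(U_j)\to1$ and
$$\varphi_0(U)\le\gamma\big(\|x\|\ge K_1\sqrt{2\ell}-\ell^{1/4}\big)=n^{-K_1^2+o(1)}.$$
So Lemma~\ref{lem:ex} applies for $n\ge n_0(K,d)$, with $\log N\ge\frac d5\log\log n$. The mixing distributions
are $K$-subgaussian, because for large $n$ the weight of the atom at $\theta_j$ satisfies
$$\delta\le\frac{\log N}{2n}\le n^{-K_2^2/K^2}\le e^{-\|\theta_j\|^2/(2K^2)}.\qedhere$$
\end{proof}

\end{document}
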